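\documentclass{article}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}

\begin{document}

\title{Exact Final Size Law and Optimal Constrained Policy for the SIR Model with White-Noise Treatment Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies the controlled SIR model of \citet{ding} without linearizing it. We take the treatment rate constant, omit transmission noise, and judge a policy by the final size of the epidemic. We obtain four results. First, the final size has an explicit law at every noise level. It is a single integral under constant positive treatment, and an iterated integral for a class of policies that produce several waves. Second, under constant positive treatment the epidemic threshold is discontinuous: exactly at the threshold, a vanishing initial infection still reaches a positive fraction of the population, whose law we identify. Third, for every increasing cost of cumulative infection with relative risk aversion at most $|\gamma|$, the optimal policy treats, in every state, at least the proportion given by Merton's rule with parameter $\gamma$. When that proportion is one, treating everyone is optimal among all adapted policies, and the problem is solved in closed form. Fourth, for the power cost we find the optimal initial treatment in the limit of low infection. It can be much larger than Merton's.
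\end{abstract}

\section{Introduction}

\citet{gatto} and \citet{ding} seek analytical solutions for an SIR epidemic in which the effect of treatment is noisy. When the proportion of susceptibles is frozen, their problem is a portfolio problem, solved for a constant treatment rate by Merton's rule truncated to $[0,1]$. When susceptibles are depleted, they rely on expansions in the initial infection. This leaves open how large the epidemic will be, and whether the low infection rule remains valid in the nonlinear model.

This article addresses both questions for a constant treatment rate and no transmission noise. First, we show that the nonlinear model is exactly solvable, in the sense that its final size has an explicit law. Second, we deduce that under constant treatment any amount of noise turns the continuous threshold of \citet{km} into a jump. Third, for costs of cumulative infection with bounded relative risk aversion, we prove that Merton's rule is a lower bound for the optimal policy. For the power cost we find exactly when treating everyone is optimal. Fourth, for the same cost, we compute the low infection limit of the optimal initial treatment.

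Our criterion differs from that of \citet{ding}, who penalize the prevalence at a fixed date. Once susceptibles are depleted, a low prevalence may only mean that the epidemic has already run its course. We make no claim about their criterion.

The closest work on the final size is \citet{hindes}. They study the SIR model with white noise on its rates, including noise on recovery alone, and obtain the small-noise exponent of the distribution by a WKB approximation. For demographic noise, exact laws are given by triangular systems \citep{ball}, and the near-critical limit by \citet{ml}. We know of no earlier exact law for the nonlinear model with a white-noise rate. The case without depletion is the identity of \citet{dufresne}.

Several of our tools are classical. The time change is that of \citet{lamperti}, and of \citet{sellke} in epidemics. It leads to a squared Bessel process of varying dimension, whose transition law without absorption is known \citep{shirakawa}. We compute its absorption time, using a duality in the sense of \citet{siegmund}. The control proof adapts the three-path coupling of \citet{hobson} to controlled and absorbed paths. \citet{xia} compares value functions across risk aversions in a complete market.

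Section \ref{sec:model} presents the model. Section \ref{sec:law} gives the law of the final size, and Section \ref{sec:control} treats the optimal control. Section \ref{sec:covid} evaluates the formulas at the COVID-19 parameters of \citet{ding}, and Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{The SIR Model with a Noisy Treatment}
\label{sec:model}

Let $S$ and $I$ denote the susceptible and infected proportions, and let $\alpha(t)\in[0,1]$ be the share of the infected who are treated. The model is
\begin{equation}
\label{model}
\begin{aligned}
dS&=-\beta SI\,dt, & S(0)&=s\in(0,1],\\
dI&=(\beta S-\mu-a\alpha)I\,dt+\sigma\alpha I\,dB, & I(0)&=\varepsilon>0,
\end{aligned}
\end{equation}
with $\beta,\mu,a,\sigma>0$. In the notation of \citet{ding}, $\mu=K_0+\mu_0$, $a=\bar k_1+\mu_1-\mu$ and $\sigma_S=0$. As in their constant treatment problems, $I$ is not capped at one. A \emph{policy} consists of a filtered probability space, a Brownian motion $B$ and a progressively measurable process $\alpha$ with values in $[0,1]$.

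Define the cumulative infection and its final value:
\[
Y(t)=\int_0^tI(t')\,dt',\qquad \zeta=Y(\infty).
\]
Then $S=se^{-\beta Y}$, so $\zeta$ determines the final size $s-S(\infty)$. When the death rates $\mu_0$ and $\mu_1$ are equal, the death toll is $\mu_0\zeta$. The process $S+I+\mu Y$ is a nonnegative supermartingale, and hence converges. Thus, under every policy,
\begin{equation}
\label{finite}
\mu\,\E[\zeta]\le s+\varepsilon,\qquad I(t)\to0\quad\text{a.s.}
\end{equation}

We use $Y$ as a clock. Define $X(Y(t))=I(t)$, and $X(y)=0$ for $y\ge\zeta$. For a Brownian motion $W$,
\begin{equation}
\label{clock}
dX=(r(y)-a\alpha)\,dy+\sigma\alpha\sqrt X\,dW,\qquad r(y)=\beta se^{-\beta y}-\mu,
\end{equation}
up to $\zeta$, which is the first zero of $X$.

\section{Results on the Final Size}
\label{sec:law}

In this section $\alpha(t)=\phi(Y(t))$, where $\phi$ is piecewise continuous and bounded away from zero. Such a policy depends only on the proportion still susceptible. Define
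\[
u(y)=\frac{\sigma^2}{2}\int_0^y\phi(v)^2dv,\qquad
c(u(y))=\frac{2(r(y)-a\phi(y))}{\sigma^2\phi(y)^2},\qquad U=u(\zeta).
\]
Since $u$ is strictly increasing, the law of $U$ gives that of $\zeta$. The drift of $\log I$ is positive exactly when $c>1$.

\subsection{A Single Wave}

\begin{theorem}
\label{thm:law}
Suppose that, for some $h\ge0$, $c\ge1$ on $(0,h)$ and $c\le1$ on $(h,\infty)$. Then $U>h$ almost surely, and for $T>h$,
\begin{equation}
\label{law}
\Prob(U>T)=\frac12+\frac1\pi\int_0^\infty\operatorname{Re}\left[\frac{1}{z-T}\exp\Big(-\frac{\varepsilon}{z}-\int_0^T\frac{c(u)}{z-u}\,du\Big)\right]d\eta,
\end{equation}
where $z=h+\ii\eta$ and the outer integral is improper. Equivalently,
\begin{equation}
\label{FG}
\Prob(U>T)=\Prob(F>G_T),
\end{equation}
where $F$ and $G_T$ are independent and
\begin{align*}
\E e^{-\lambda F}&=\exp\Big(-\frac{\varepsilon\lambda}{1+\lambda h}-\int_0^h\frac{c(u)\lambda}{1+\lambda(h-u)}\,du\Big),\\
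\E e^{-\lambda G_T}&=\exp\Big(-\int_h^T\frac{(1-c(u))\lambda}{1+\lambda(u-h)}\,du\Big).
\end{align*}
\end{theorem}

The proof is in Appendix \ref{app:law}. Every constant policy $\alpha\in(0,1]$ satisfies the hypothesis, with
\begin{equation}
\label{mdef}
h=\frac{\sigma^2\alpha^2}{2\beta}\log^+\frac{\beta s}{m},\qquad m=\mu+a\alpha+\frac{\sigma^2\alpha^2}{2}.
\end{equation}
For such a policy, the equation $\E F=\E G_{u(y)}$ reads
\[
\varepsilon+s(1-e^{-\beta y})-(\mu+a\alpha)y=u(y)-h.
\]
The right side is $O(\sigma^2)$, and replacing it by zero gives the Kermack--McKendrick final size equation. Thus (\ref{FG}) is an exact random version of that equation.

\subsection{Several Waves}

Relaxing treatment can restart the epidemic. Each new wave then adds one integration. We write $\mathrm{pv}\!\int$ for the limit of the integral over $1/N<|\eta|<N$ as $N\to\infty$.

\begin{theorem}
\label{thm:waves}
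Let $0=t_0\le h_1<t_1<h_2<\dots<h_n<t_n$. Suppose that $c\ge1$ on each $(t_{j-1},h_j)$ and $c\le1$ on each $(h_j,t_j)$. Set $L_0(z)=e^{-\varepsilon/z}$. For $z=h_j+\ii\eta$ and $\operatorname{Re}w>t_j$, define recursively
\begin{align*}
\Phi_j(z)&=L_{j-1}(z)\exp\Big(-\int_{t_{j-1}}^{t_j}\frac{c(u)}{z-u}\,du\Big),\\
L_j(w)&=\frac1{2\pi}\,\mathrm{pv}\!\int\Phi_j(z)\Big(\frac1{z-t_j}-\frac1{z-w}\Big)d\eta.
\end{align*}
Then $\Prob(t_{j-1}<U\le h_j)=0$ and
\[
\Prob(U>t_j)=\frac12\Prob(U>t_{j-1})+\frac1{2\pi}\,\mathrm{pv}\!\int\frac{\Phi_j(z)}{z-t_j}\,d\eta.
\]
\end{theorem}

The proof is also in Appendix \ref{app:law}. The point $t_n$ can be placed anywhere in the last declining phase, so the theorem determines the law of $U$ whenever the phases are locally finite in number. The proof does not use the special form of $c$. It gives the absorption law of any squared Bessel process whose dimension is piecewise continuous and crosses the value two finitely often.

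\subsection{The Epidemic Threshold}

\begin{theorem}
\label{thm:threshold}
Fix a constant policy $\alpha\in(0,1]$, let $m$ be as in (\ref{mdef}), and put $\theta=2m/(\sigma^2\alpha^2)$. As $\varepsilon\to0$, the ratio $S(\infty)/s$ converges in law to a variable $\Sigma_\beta$. Almost surely, $\Sigma_\beta=1$ if $\beta s<m$, and $\Sigma_\beta<1$ if $\beta s\ge m$. At the threshold $\beta s=m$,
\begin{equation}
\label{critical}
\Prob(\Sigma_\beta<w)=\exp\Big(-\theta\int_0^1\frac{1-w^v}{v}\,dv\Big),\qquad 0<w<1.
\end{equation}
This is also the limit of the law of $\Sigma_\beta$ as $\beta\downarrow m/s$.
\end{theorem}

The proof is in Appendix \ref{app:threshold}. The right side of (\ref{critical}) equals $\E[w^D]$, where $D$ has the generalized Dickman law with parameter $\theta$. The jump has a simple interpretation. At the threshold, $\log I$ is nearly a driftless Brownian motion while $I$ is small, so it eventually reaches a macroscopic level.

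Transmission noise vanishes as the population grows. The next result, also proved in Appendix \ref{app:threshold}, shows that Theorem \ref{thm:law} describes this limit. In Theorem \ref{thm:threshold} the limit of large population is taken before $\varepsilon\to0$.

\begin{proposition}
\label{prop:noise}
Fix $\varepsilon>0$ and a constant policy $\alpha\in(0,1]$. Add $\sigma_S\sqrt{SI}\,dB_1$ to $dS$ and subtract it from $dI$, where $B_1$ is a Brownian motion independent of $B$, and absorb $S$ and $I$ at zero. As $\sigma_S\to0$, $\int_0^\infty I\,dt$ converges in probability to the variable $\zeta$ of model (\ref{model}).
\end{proposition}

\section{Results on the Optimal Control}
\label{sec:control}

We now allow all policies. Let $\gamma<0$ be the risk-aversion parameter, and put
\[
q=|\gamma|,\qquad p=1+q,\qquad \alpha_M=\min\Big(1,\frac{a}{\sigma^2q}\Big).
\]
The constant $\alpha_M$ is Merton's rule, as in \citet[Theorem 2]{ding}. We consider costs of the form
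\begin{equation}
\label{cost}
f(y)=\varphi(y^p),\quad \varphi\text{ continuous, strictly increasing and concave},\ \varphi(0)=0.
\end{equation}
For smooth $f$, concavity of $\varphi$ means $yf''/f'\le|\gamma|$. Examples are the power cost $y^p/p$ of the death toll, the power cost $(1-e^{-\beta y})^p$ of the attack rate, and the death toll and attack rate themselves.

Starting from $Y=y\ge0$ and $I=x>0$, the problem is
\[
V(y,x)=\inf_{0\le\alpha\le1}\E[f(\zeta)].
\]

\subsection{Arbitrary Level of Infection}

\begin{theorem}
\label{thm:control}
Let $f$ satisfy (\ref{cost}).
\begin{enumerate}
\item[(a)] The function $V$ is $C^{1,2}$, $V_x>0$, and $\Gamma:=xV_{xx}/V_x\le|\gamma|$. An optimal policy exists. A policy is optimal if and only if $\alpha(t)=\alpha^*(Y(t),I(t))$ almost everywhere, where
\[
\alpha^*=\frac{a}{\max(a,\sigma^2\Gamma)}\ge\alpha_M.
\]
\item[(b)] If $\sigma^2|\gamma|\le a$, then $\alpha^*\equiv1$, and the optimal final size has the law given in Theorem \ref{thm:law}. If $\sigma^2|\gamma|>a$ and $f(y)=y^p/p$, then the policy $\alpha\equiv1$ is not optimal from any state.
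\item[(c)] If $f_1,f_2$ satisfy (\ref{cost}) and $f_1$ is a concave function of $f_2$, then $\Gamma_1\le\Gamma_2$ and $\alpha_1^*\ge\alpha_2^*$ everywhere.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:control}. The bound in (a) does not depend on $\beta$ or on the state of the epidemic. A concave cost satisfies (\ref{cost}) for every $\gamma<0$. Hence treating everyone minimizes the expected death toll and the expected final size, however noisy the treatment is.

\subsection{Low Infection}

\begin{theorem}
\label{thm:low}
For $f(y)=y^p/p$, the optimal treatment at the start of the epidemic satisfies
\[
\lim_{\varepsilon\to0}\alpha^*(0,\varepsilon)=\min\Big(1,\max\Big(\frac{a}{\sigma^2|\gamma|},\frac{2(\beta s-\mu)}{a}\Big)\Big).
\]
\end{theorem}

The proof is in Appendix \ref{app:low}. The last term is twice the proportion that would stop the mean growth of the infection. It depends neither on the noise nor on the risk aversion. Rules of this form are familiar from problems of reaching or avoiding a level \citep{pestien}. One appears here because, when the epidemic grows fast enough, the cost comes mainly from the event that the infection becomes macroscopic.

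\section{Application to the COVID-19 Parameters}
\label{sec:covid}

Table 1 of \citet{ding} gives $\mu=0.3134$, $a=0.2053$ and $\sigma=0.4418$. We take $s=1$ and vary $R_0=\beta/\mu$. The figures below illustrate the formulas and are not a new calibration.
\begin{itemize}
\item We have $a/\sigma^2\approx1.05$. For $\gamma=-1$, treating everyone is therefore exactly optimal for every $R_0$.
\item For $\gamma=-5$, Merton's rule is $\alpha_M\approx0.21$. It equals the limit in Theorem \ref{thm:low} only for $R_0$ up to about $1.07$, a range that includes the tabulated $\beta$. For $R_0\ge1.33$ the limit is one, whatever $\gamma$ is.
\item Under full treatment the threshold is $R_0\approx1.97$, and $\theta\approx6.3$. At the threshold, a vanishing initial infection reaches more than a tenth of the population with probability about $0.52$.
\end{itemize}

\section{Conclusion}
\label{sec:conclusion}

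With a constant treatment rate and no transmission noise, the nonlinear SIR model with treatment uncertainty has an explicit final size law. For the costs (\ref{cost}), its control problem is solved in closed form when $\sigma^2|\gamma|\le a$. Otherwise we have characterized the optimal policy and bounded it from below, but we have no formula for it in every state. The control problem with transmission noise remains open. So does the case of an Ornstein--Uhlenbeck treatment rate, where the time change no longer gives a one-dimensional process.

\begin{appendices}

\section{Proof of Theorems \ref{thm:law} and \ref{thm:waves}}
\label{app:law}

Put $Z(u(y))=X(y)$. By (\ref{clock}), for some Brownian motion $\widetilde W$,
\[
dZ=c(u)\,du+\sqrt{2Z}\,d\widetilde W,\qquad Z(0)=\varepsilon,
\]
and $Z$ is absorbed at its first zero $U$. Pathwise uniqueness and the comparison theorem hold for this equation \citep[Sec.~IX.3]{ry}. Thus $Z$ is Markov, and is monotone in $c$ and in its initial value. We write $\Prob_{u,x}$ for its law given $Z(u)=x>0$.

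\paragraph{Growing phases.}
Let $c\ge1$ on $(t,h)$. By comparison with the squared Bessel process of dimension two, $Z$ does not reach zero on $[t,h]$. Let $\operatorname{Re}z\ge h$ and $z\neq h$. By It\^o's formula,
\[
\exp\Big(-\frac{Z(u)}{z-u}+\int_t^u\frac{c(v)}{z-v}\,dv\Big),\qquad t\le u\le h,
\]
is a local martingale, and it is bounded. Therefore
\begin{equation}
\label{growth}
\E_{t,x}\,e^{-Z(h)/(z-h)}=\exp\Big(-\frac{x}{z-t}-\int_t^h\frac{c(u)}{z-u}\,du\Big).
\end{equation}

\paragraph{Declining phases.}
Let $c\le1$ on $(h,T)$. For $\xi\ge0$, let $G^\xi\ge0$ have the Laplace transform
\begin{equation}
\label{Gxi}
\E e^{-\lambda G^\xi}=\exp\Big(-\frac{\xi\lambda}{1+\lambda(T-h)}-\int_h^T\frac{(1-c(u))\lambda}{1+\lambda(u-h)}\,du\Big).
\end{equation}
We have $\lambda/(1+\lambda\tau)=\int_0^\infty(1-e^{-\lambda v})\tau^{-2}e^{-v/\tau}dv$. So (\ref{Gxi}) defines an infinitely divisible law with no drift and an absolutely continuous L\'evy measure. Its only possible atom is at zero.

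\begin{lemma}
\label{lem:dual}
For $x>0$ and $\xi\ge0$, we have $\Prob_{h,x}(Z(T)>\xi)=\Prob(G^\xi<x)$.
\end{lemma}

\begin{proof}
Suppose first that $c\le1$ is constant. Over a time $\tau$, the process killed at zero has the transition density \citep{gjy}
\[
p_\tau(x,\xi)=\frac1\tau\Big(\frac x\xi\Big)^{(1-c)/2}e^{-(x+\xi)/\tau}\,\mathrm I_{1-c}\Big(\frac{2\sqrt{x\xi}}{\tau}\Big),
\]
where $\mathrm I_{1-c}$ is the modified Bessel function. Integrating its series term by term gives
\[
\int_0^\infty\lambda e^{-\lambda x}p_\tau(x,\xi)\,dx=\lambda(1+\lambda\tau)^{c-2}e^{-\lambda\xi/(1+\lambda\tau)}.
\]
Thus an exponential initial law with mean $1/\lambda$ remains exponential given survival. Its mean becomes $1/\lambda+\tau$, \emph{whatever the value of $c$}. The probability of survival is
\[
(1+\lambda\tau)^{c-1}=\exp\Big(-\int_0^\tau\frac{1-c}{1/\lambda+v}\,dv\Big).
\]
If $c$ is a step function, we apply this on each step and obtain
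\begin{equation}
\label{dualLT}
\int_0^\infty\lambda e^{-\lambda x}\,\Prob_{h,x}(Z(T)>\xi)\,dx=\E e^{-\lambda G^\xi}.
\end{equation}
A general $c$ lies between step functions $c^-\le c\le c^+\le1$ that are uniformly close to it. The left side of (\ref{dualLT}) is monotone in $c$ and the right side is continuous in $c$, so (\ref{dualLT}) holds in general.

The right side also equals $\int_0^\infty\lambda e^{-\lambda x}\Prob(G^\xi<x)\,dx$. Hence the two functions of $x$ in the lemma agree almost everywhere. One is monotone and the other is continuous on $(0,\infty)$, so they agree everywhere.
\end{proof}

In Theorem \ref{thm:law}, take $F=Z(h)$ and $G_T=G^0$. Then (\ref{FG}) follows from the Markov property, Lemma \ref{lem:dual}, and (\ref{growth}) with $z=h+1/\lambda$.

\paragraph{Inversion.}
Let $\nu$ be a finite complex measure on $\mathbb R$ without an atom at zero, and let $\hat\nu(\omega)=\int e^{\ii\omega x}\nu(dx)$. The truncated integrals of $e^{\ii\omega x}/(\pi\ii\omega)$ converge boundedly to the sign of $x$. Substituting $\omega=1/\eta$ gives
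\begin{equation}
\label{inversion}
\nu((0,\infty))=\frac12\nu(\mathbb R)+\frac1{2\pi}\,\mathrm{pv}\!\int\frac{\hat\nu(1/\eta)}{\ii\eta}\,d\eta.
\end{equation}

We prove Theorem \ref{thm:waves} by induction on $j$, together with the identity
\[
L_j(w)=\E\big[e^{-Z(t_j)/(w-t_j)};\,U>t_j\big],
\]
which is clear for $j=0$. We have seen that there is no absorption in $(t_{j-1},h_j]$. Take $G^\xi$ for the interval $(h_j,t_j)$, independent of $Z$. Let $\nu_\xi$ be the law of $Z(h_j)-G^\xi$ restricted to the event $\{U>h_j\}$. It has mass $\Prob(U>t_{j-1})$ and no atom at zero. By Lemma \ref{lem:dual},
\[
\nu_\xi((0,\infty))=\Prob(Z(t_j)>\xi).
\]
Let $z=h_j+\ii\eta$. We use (\ref{growth}), and (\ref{Gxi}) at the imaginary point $\lambda=-1/(z-h_j)$. This gives
\[
\hat\nu_\xi(1/\eta)=\Phi_j(z)\,\frac{z-h_j}{z-t_j}\,e^{\xi/(z-t_j)}.
\]
Applying (\ref{inversion}) to $\nu_0$ yields the formula for $\Prob(U>t_j)$.

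Next let $\lambda=1/(w-t_j)$, so that $\operatorname{Re}\lambda>0$, and let $\nu=\nu_0-\int_0^\infty\lambda e^{-\lambda\xi}\nu_\xi\,d\xi$. Then
\[
\nu(\mathbb R)=0,\qquad \nu((0,\infty))=\E[e^{-\lambda Z(t_j)};U>t_j],\qquad
\hat\nu(1/\eta)=\hat\nu_0(1/\eta)\,\frac{t_j-w}{z-w}.
\]
Now (\ref{inversion}) gives the formula for $L_j$ and completes the induction. Finally, (\ref{law}) is the case $n=1$, after combining $\eta$ and $-\eta$. \qed

\section{Proof of Theorem \ref{thm:threshold} and Proposition \ref{prop:noise}}
\label{app:threshold}

\paragraph{The threshold.}
The laws of $\zeta$ are tight by (\ref{finite}), so it suffices to pass to the limit in (\ref{FG}). Letting $\lambda\to\infty$ in the transform of $G_T$ gives
\[
\Prob(G_T=0)=\exp\Big(-\int_h^T\frac{1-c(u)}{u-h}\,du\Big).
\]
If $\beta s\le m$, then $h=0$ and $F=\varepsilon$, so $\Prob(U>T)\to\Prob(G_T=0)$. For $\beta s<m$ we have $c(0)<1$, and this limit is zero.

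For $\beta s\ge m$, define $y_h$ by $u(y_h)=h$. Then $1-c(u(y))=\theta(1-e^{-\beta(y-y_h)})$, and hence
\begin{equation}
\label{atom}
\Prob(G_{u(y)}=0)=\exp\Big(-\theta\int_0^{y-y_h}\frac{1-e^{-\beta v}}{v}\,dv\Big).
\end{equation}
At the threshold $y_h=0$, and (\ref{atom}) is (\ref{critical}) with $w=e^{-\beta y}$. It tends to one as $w\uparrow1$, so $\Sigma_\beta<1$.

If $\beta s>m$, then $U>h>0$, and $F$ converges in law to the variable $F_0$ obtained by setting $\varepsilon=0$. We have $F_0>0$ almost surely, because $\int_0^hc(u)/(h-u)\,du=\infty$. Hence $\Prob(F_0=G_T)=0$ and $\Prob(U>T)\to\Prob(F_0>G_T)$. For every $\delta>0$,
\[
\Prob(G_T=0)\le\Prob(F_0>G_T)\le\Prob(G_T\le\delta)+\E[F_0]/\delta.
\]
As $\beta\downarrow m/s$, the mean $\E[F_0]=\int_0^hc\,du$ tends to zero. Both (\ref{atom}) and the law of $G_T$ converge to their values at the threshold. Letting $\delta\to0$ proves the last claim. \qed

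\paragraph{Transmission noise.}
The coefficients are locally Lipschitz for $S,I>0$. So for each $t$, $(S,I,Y)(t)$ converges in probability to its value at $\sigma_S=0$. For $\sigma_S=0$ we know that $I(t)\to0$, and that $\beta S(\infty)<m$ because $U>h$. It therefore suffices to prove the following for each $\delta>0$: from states with $\beta S\le m-3\delta$ and $I=x$, the remaining integral of $I$ tends to zero in probability, uniformly, as $(x,\sigma_S)\to0$.

Choose $\kappa\in(0,1)$ with $\kappa\sigma^2\alpha^2/2\le\delta$. Stop when $I$ reaches $0$ or $1$, or when $\beta S$ reaches $m-2\delta$. Until then, the drift of $I^\kappa$ is at most $-\kappa\delta I^\kappa\le-\kappa\delta I$, because the term in $\sigma_S^2$ is nonpositive. Hence the expected increase of $Y$ is at most $x^\kappa/(\kappa\delta)$, and we stop at $I=1$ with probability at most $x^\kappa$. The martingale part of $S$ has variance $\sigma_S^2\,\E\int SI\,dt\le\sigma_S^2m/\beta^2$. By Doob's inequality, we stop at $\beta S=m-2\delta$ with probability $O(\sigma_S^2)$. \qed

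\section{Proof of Theorem \ref{thm:control}}
\label{app:control}

We first restrict the control to $\cA=[\alpha_M,1]$ and show that the value is concave in $x^p$. This will imply that the restriction is harmless.

Call $f\ge0$ \emph{regular} if it is continuous, nondecreasing, and satisfies $1+f(\lambda y)\le C\lambda^p(1+f(y))$ for $\lambda\ge1$. The costs (\ref{cost}) are regular. For regular $f$, let $V_f$ be the value with controls in $\cA$. Put
\[
\cL^\alpha=\partial_y+(r(y)-a\alpha)\partial_x+\tfrac12\sigma^2\alpha^2x\,\partial_x^2,\qquad
H=\min_{0\le\alpha\le1}\big(-a\alpha+\tfrac12q\sigma^2\alpha^2\big).
\]
The minimum is attained at $\alpha_M$, and $-a\le H\le0$.

\paragraph{Step 1. Estimates.}
Let $I^*=\sup_tI(t)$. The coefficients of $\log I$ are bounded. So once $I$ is at least $R$, it stays above $R/C$ for a unit of time with conditional probability at least $1/2$. Thus, under any policy,
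\begin{equation}
\label{sup}
\Prob(I^*>R)\le2\,\Prob(\zeta\ge R/C).
\end{equation}
In particular, for regular $f$, $\E f(\zeta)<\infty$ implies $\E f(1+\zeta+I^*)<\infty$.

Now use the policy $\alpha_M$. If $r(y)+H<0$, then $\E I(t)^p\le x^pe^{p(r(y)+H)t}$, and Minkowski's inequality gives
\begin{equation}
\label{mink}
\|\zeta\|_p\le y+\frac{x}{|r(y)+H|}.
\end{equation}
We have $r+H\le-\mu/2$ beyond some fixed $y_*$. For $y<y_*$, the linear growth of the coefficients in (\ref{clock}) gives $\|X(y_*)\|_p\le C(1+x)$. Hence $\|\zeta\|_p\le C(1+y+x)$ from every state. So the cost of $\alpha_M$ is at most the right side of
\begin{equation}
\label{upper}
V_f(y,x)\le C\big(1+f(1+y+x)\big).
\end{equation}

Next we show that
\begin{equation}
\label{boundary}
V_f(y',x)\to f(y)\quad\text{as }(y',x)\to(y,0),\quad\text{if }r(y)<a+\sigma^2/2.
\end{equation}
Clearly $V_f\ge f$. For small $\kappa,\delta>0$ and $y'$ near $y$, the process $I^\kappa+\delta Y$ is a supermartingale under $\alpha=1$, as long as $I\le1$. Use $\alpha=1$ until $I=1$ or $Y=y'+1$, and $\alpha_M$ afterwards. The probability of a switch and the expected increase of $Y$ before it are both $O(x^\kappa)$. After a switch, the expected cost is bounded. This proves (\ref{boundary}).

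Under any policy, $r(\zeta)<a+\sigma^2/2$ almost surely. Indeed, on the opposite event the drift of $\log I$ is nonnegative at all times, and a continuous local martingale cannot tend to $-\infty$. Consequently
\begin{equation}
\label{terminal}
V_f(Y(t),I(t))\to f(\zeta)\quad\text{a.s., under any policy.}
\end{equation}

\paragraph{Step 2. The Bellman equation.}
We use two standard facts about
\begin{equation}
\label{hjb}
\min_{\alpha\in\cA}\cL^\alpha V=0.
\end{equation}
First, on a rectangle whose closure lies in $\{x>0\}$, this equation is uniformly parabolic and concave, with smooth coefficients. It therefore has a classical solution for any continuous data on the terminal and lateral sides. Away from these sides, the H\"older norms of $V_y,V_x,V_{xx}$ are at most $C\sup|V|$. The constant depends only on the sets, the ellipticity, and bounds on the coefficients and their derivatives \citep[Ch.~6]{krylov87}.

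Second, any Borel feedback with values in $\cA$ gives a weak solution of (\ref{clock}) up to its first zero. This follows by localization from the existence theorem for bounded measurable nondegenerate coefficients \citep[Thm.~2.6.1]{krylov80}. Undoing the time change gives a policy, since $\log I$ cannot explode in finite time.

Let $V^n$ solve (\ref{hjb}) on $[0,n)\times(1/n,n)$ with boundary data $f(y)$. By It\^o's formula, $V^n$ is the least expected value of $f(Y)$ at the exit time. So $f\le V^n\le V^{n+1}\le V_f$. The limit $V^\infty$ is a classical solution of (\ref{hjb}). Under a minimizing feedback, $V^\infty(Y,I)$ is a nonnegative local martingale, so Fatou's lemma gives $V^\infty\ge\E f(\zeta)$. Hence $V^\infty=V_f$, and this feedback is optimal among controls in $\cA$. The construction also shows that
\begin{equation}
\label{trunc}
V_{\min(f,K)}\uparrow V_f\quad\text{as }K\to\infty.
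\end{equation}

For a path $X$, write $V_f[X](y)$ for $V_f(y,X(y))$ if $y<\zeta$, and for $f(\zeta)$ if $y\ge\zeta$. This process is continuous by (\ref{terminal}). For any control in $\cA$ it is a local submartingale: use It\^o's formula before $\zeta$, stop at high levels, and pass to $\zeta$ by bounded convergence. For an optimal control it is a uniformly integrable martingale.

The function $V_f$ is nondecreasing in $x$. To see this, run independent optimal paths from $x_1<x_2$ in the clock $y$ until they meet, possibly at zero. At that time $V_f[X_1]\le V_f[X_2]$, and optional stopping gives the claim.

\paragraph{Step 3. Three paths.}
For triples $M,N$, define
\[
\Delta(M,N)=(M_3-M_2)(N_2-N_1)-(M_2-M_1)(N_3-N_2).
\]
If $M_1<M_2<M_3$, then $\Delta\ge0$ means that the points $(M_j,N_j)$ lie on a concave graph. No term of $\Delta$ multiplies two variables with the same index. So if the three pairs $(M_j,N_j)$ are independent continuous semimartingales, there is no It\^o correction:
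\begin{equation}
\label{dDelta}
\begin{aligned}
d\Delta={}&(N_3-N_2)\,dM_1-(N_3-N_1)\,dM_2+(N_2-N_1)\,dM_3\\
&-(M_3-M_2)\,dN_1+(M_3-M_1)\,dN_2-(M_2-M_1)\,dN_3.
\end{aligned}
\end{equation}

\begin{lemma}
\label{lem:three}
Let $f,g$ be regular, and suppose that $f$ is a nondecreasing concave function of $g$ on $[y,\infty)$. For $0<x_1<x_2<x_3$, the triples $M_j=V_g(y,x_j)$ and $N_j=V_f(y,x_j)$ satisfy $\Delta(M,N)\ge0$.
\end{lemma}

\begin{proof}
By (\ref{trunc}) we may assume $f\le K$. Take independent paths $X_j$ from $(y,x_j)$, with $X_1,X_3$ optimal for $g$ and $X_2$ optimal for $f$. Put $M_j=V_g[X_j]$ and $N_j=V_f[X_j]$. Let $\tau\le\infty$ be the first time two paths meet at a positive level.

Up to $\tau$, both triples are nondecreasing in $j$. The processes $M_1,M_3,N_2$ are martingales. The other three are local submartingales, and their coefficients in (\ref{dDelta}) are nonpositive. Hence $\Delta$ is a local supermartingale up to $\tau$. It is bounded below by the uniformly integrable martingale $-KM_3$, so its initial value is at least $\E\Delta(\tau)$.

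If $\tau<\infty$, then $\Delta(\tau)=0$. Otherwise $\zeta_1\le\zeta_2\le\zeta_3$, the limiting points are $(g(\zeta_j),f(\zeta_j))$, and $\Delta(\infty)\ge0$ by hypothesis.
\end{proof}

\paragraph{Step 4. A reference cost.}
Let $k(y)=a-r(y)$, which is strictly increasing, and let $y_0=\inf\{y\ge0:k(y)\ge0\}$. Define the regular costs
\[
g_0(y)=\int_0^yk^+(w)\,dw,\qquad g(y)=\int_0^yw^qk^+(w)\,dw.
\]
In this step $y\ge y_0$.

The local martingale $X+\int(a\alpha-r)\,dy$, stopped at $\zeta$, is dominated by an integrable variable, by (\ref{finite}) and (\ref{sup}). Therefore
\[
x=\E\int_y^\zeta(a\alpha-r)\,dw\le\E\int_y^\zeta k\,dw,
\]
with equality for $\alpha\equiv1$. Hence $V_{g_0}(y,x)=g_0(y)+x$. It also follows that $v(y,x):=V_g(y,x)-g(y)$ is at least $y^qx$.

The cost $g_0$ is a concave function of $g$ on $[y_0,\infty)$. By Lemma \ref{lem:three}, $v$ is therefore \emph{convex} in $x$. Moreover $v>0$, and $v(y,0+)=0$ by (\ref{boundary}). So $v$ is strictly increasing in $x$, and
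\begin{equation}
\label{slope}
v_x(y,x)\ge y^q.
\end{equation}

We now show that $v$ is \emph{concave} in $x^p$. Fix $\bar y\ge y_0$ and $\lambda>1$. For $y\ge\bar y$, put
\[
\tilde y=\bar y+\lambda(y-\bar y),\qquad \tilde v(y,x)=\lambda^{-p}v(\tilde y,\lambda x).
\]
From (\ref{hjb}),
\[
\min_\cA\cL^\alpha v=-y^qk(y),\qquad
\min_\cA\cL^\alpha\tilde v=(k(\tilde y)-k(y))\tilde v_x-(\tilde y/\lambda)^qk(\tilde y).
\]
The second expression minus the first is
\[
e(y,x)=\big(k(\tilde y)-k(y)\big)\big(\tilde v_x-(\tilde y/\lambda)^q\big)+k(y)\big(y^q-(\tilde y/\lambda)^q\big).
\]
We have $\tilde y/\lambda\le y\le\tilde y$. By (\ref{slope}) and convexity, $e$ is nonnegative and nondecreasing in $x$.

Let $D=v-\tilde v$, with $D(y,0)=0$. Start independent paths from $x_1<x_2$ at time $\bar y$. Let $X_2$ use a minimizer of $\cL^\alpha v$, so that $\cL^\alpha D\le-e$ along it. Let $X_1$ use a minimizer of $\cL^\alpha\tilde v$, so that $\cL^\alpha D\ge-e$ along it.

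Consider the process $D(y,X_2)-D(y,X_1)$ until the paths meet, possibly at zero. It is continuous by (\ref{boundary}), and it vanishes at the meeting time. Its drift is at most
\[
-e(y,X_2)+e(y,X_1)1_{\{X_1>0\}}\le0.
\]
It is bounded below by $-\tilde v(y,X_2)\ge-C(1+\zeta_2+\sup X_2)^p$. This bound is integrable by (\ref{sup}), because $X_2$ is optimal for $g$. So the process is a supermartingale, and $D(\bar y,x_2)\ge D(\bar y,x_1)$.

Thus $v_x(\bar y,x)\ge\lambda^{-q}v_x(\bar y,\lambda x)$ for all $\lambda>1$. This says that $x^{-q}v_x$ is nonincreasing, that is, $v$ is concave in $x^p$.

Now let $f$ be a cost (\ref{cost}), or a truncation $\min(f,K)$ of one. Since $k$ is increasing, $y^p$ is a concave function of $g$ on $[y_0,\infty)$, and hence so is $f$. By Lemma \ref{lem:three}, $V_f(y,\cdot)$ is a nondecreasing concave function of $V_g(y,\cdot)$. Therefore $V_f$ is concave in $x^p$ for $y\ge y_0$.

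\paragraph{Step 5. The early epidemic.}
We extend this concavity to $y<y_0$, where $r+H\ge0$. By (\ref{trunc}) we may assume $f\le K$. Take independent paths from $x_1<x_2<x_3$. Let $X_2$ be optimal for $f$, and let $X_1,X_3$ use $\alpha_M$. Put $M_j=X_j^p$ and $N_j=V_f[X_j]$.

Suppose that $\Delta<0$ initially. Let $\tau$ be the smaller of $y_0$ and the first zero of $\Delta$. If two paths meet at a positive level, then $\Delta=0$. If $X_2$ reaches zero before such a meeting, then $\Delta=M_3(N_2-N_1)\ge0$. So $X_1<X_2<X_3$ before $\tau$.

The drift of $M_j$ equals $p(r+H)X_j^q$ for $j=1,3$, and is at least this for $j=2$. As in Lemma \ref{lem:three}, the second line of (\ref{dDelta}) is a local supermartingale. The drift of the first line is at most
\[
p(r+H)\big[(N_3-N_2)(X_1^q-X_2^q)+(N_2-N_1)(X_3^q-X_2^q)\big].
\]
Since $M^{q/p}$ is concave in $M$, we have $X_j^q-X_2^q\le q(M_j-M_2)/(pX_2)$. The drift is therefore at most $q(r+H)\Delta/X_2\le0$.

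Also $\Delta\ge-K\sup_{y\le y_0}M_3$, which is integrable. Hence $\E\Delta(\tau)<0$. But $\Delta(\tau)\ge0$. This is clear if $\tau<y_0$, and follows from Step 4 if $\tau=y_0$. In the latter case $X_1$ may have been absorbed, but then $N_1\le V_f(y_0,0+)$, and lowering $N_1$ only increases $\Delta$. This contradiction shows that $V_f$ is concave in $x^p$ for every $y\ge0$.

\paragraph{Step 6. Verification.}
Let $f$ satisfy (\ref{cost}). As $x\to\infty$, $\zeta\to\infty$ in probability, uniformly over policies, because $\log I$ has bounded coefficients. So $V_f\to\sup f$, while $V_f<\sup f$ at every state. Together with concavity in $x^p$, this gives $\partial_xV_f>0$ and $\Gamma\le q$, where $\Gamma$ is for now computed from $V_f$.

The part of $\cL^\alpha V_f$ that depends on $\alpha$ is $(-a\alpha+\frac12\sigma^2\alpha^2\Gamma)\,\partial_xV_f$. Its unique minimizer on $[0,1]$ is $\alpha^*$, which lies in $\cA$ because $\Gamma\le q$. By (\ref{hjb}), $\cL^\alpha V_f\ge0$ for all $\alpha\in[0,1]$, with equality only at $\alpha^*$.

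Consider any policy with finite cost. By (\ref{sup}) and (\ref{upper}), $V_f(Y,I)$ is dominated by an integrable variable. It\^o's formula and (\ref{terminal}) give
\[
\E f(\zeta)=V_f(y,x)+\E\int_0^\infty(\cL^{\alpha(t)}V_f)(Y(t),I(t))\,I(t)\,dt.
\]
Thus $V=V_f$, and (a) follows. Part (c) follows from Lemma \ref{lem:three}, and the first claim of (b) follows from (a).

For the second claim of (b), suppose that $\alpha\equiv1$ is optimal from $(y,x)$. For $y'>y$, the law of $X(y')$ charges every open interval of $(0,\infty)$, since the diffusion is locally nondegenerate. By (a) and continuity, $\Gamma(y',\cdot)\le a/\sigma^2$. Hence $V(y',x')=O(x'^{\,1+a/\sigma^2})$ as $x'\to\infty$. But (\ref{sup}) gives $V(y',x')\ge x'^{\,p}/C$, so $q\le a/\sigma^2$. \qed

\section{Proof of Theorem \ref{thm:low}}
\label{app:low}

By Theorem \ref{thm:control}(b) we may assume $q>a/\sigma^2$. Put $r_0=\beta s-\mu$ and $b=a^2/(2\sigma^2)$, and define
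\[
\rho=\begin{cases}q&\text{if }r_0q\le b,\\ \max(a/\sigma^2,\,b/r_0)&\text{if }r_0q>b.\end{cases}
\]
The claimed limit is $a/(\sigma^2\rho)$. So we must show that $\max(a/\sigma^2,\Gamma(0,x))\to\rho$ as $x\to0$.

\paragraph{An upper bound for $\Gamma$.}
We claim that, for some $K,\kappa>0$ and all small $x$,
\begin{equation}
\label{barrier}
\Gamma(0,x)\le\rho+Kx^\kappa.
\end{equation}
This is known if $\rho=q$. Otherwise $r_0>0$ and $r_0\rho\ge b$.

Where $\Gamma>a/\sigma^2$, the Bellman equation reads $V_y+(r-b/\Gamma)V_x=0$. This equation is smooth and parabolic, so $V$ is smooth there by the Schauder estimates. Write $\partial=x\partial_x$. Differentiating the equation in $x$, dividing by $V_x$ and applying $\partial$ gives
\begin{equation}
\label{Gammapde}
x\Gamma_y+b\,\frac{\partial^2\Gamma-\partial\Gamma}{\Gamma^2}-2b\,\frac{(\partial\Gamma)^2}{\Gamma^3}+r\,\partial\Gamma=r\Gamma-b.
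\end{equation}

Let $\eta=r_0/(4\beta^2s)$, $\kappa\in(0,1)$ and $\delta>0$. On the set $\{x>0,\ y\ge0,\ x+y\le\eta\}$, put
\[
\psi=q\Big(\frac{x+y}{\eta}\Big)^\kappa+\delta x^{-\kappa}.
\]
Each of $x\psi_y$, $|\partial\psi|$ and $\partial^2\psi$ is at most $\kappa\psi$. Since $\Gamma\le q$, the function $\Gamma-\rho-\psi$ is negative near $x=0$ and on $x+y=\eta$.

Suppose that it has a positive maximum. At that point $\Gamma>a/\sigma^2$, and
\[
\Gamma_y\le\psi_y,\qquad\partial\Gamma=\partial\psi,\qquad\partial^2\Gamma\le\partial^2\psi.
\]
So the left side of (\ref{Gammapde}) is at most $\kappa(1+\sigma^2+r_0)\psi$. We also have $r\ge r_0-\beta^2sy$ and $\rho y\le\eta\psi$. So the right side is at least $r\psi-(r_0-r)\rho\ge r_0\psi/2$. This is a contradiction for small $\kappa$, chosen independently of $\delta$. Letting $\delta\to0$ proves (\ref{barrier}).

This settles the case $\rho=a/\sigma^2$. Assume from now on that $\rho>a/\sigma^2$, and for the moment that $r_0q\ne b$.

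\paragraph{An upper bound for $V$.}
We claim that
\begin{equation}
\label{corner}
V(y,x)\le C(x+y)^{1+\rho}\qquad\text{for }x+y\le1.
\end{equation}
If $r_0q<b$, then $r_0+H=r_0-b/q<0$, and (\ref{mink}) gives the claim.

Otherwise $\rho=b/r_0<q$. Under the constant policy $\alpha=a/(\sigma^2\rho)$, we have $I(t)\le x\,\mathcal E(t)$. Here $\mathcal E$ is the geometric Brownian motion started at one, with drift $r_0-a\alpha$ and volatility $\sigma\alpha$. The process $\mathcal E^{1+\rho}$ is a martingale. Also, $\int_0^\infty\mathcal E\,dt$ is a multiple of the reciprocal of a gamma variable with shape $1+\rho$ \citep{dufresne}. Hence $Q=\sup\mathcal E+\int_0^\infty\mathcal E\,dt$ satisfies $\Prob(Q>R)\le CR^{-1-\rho}$.

Use this policy until $I+Y=2$, and $\alpha_M$ afterwards. The expected cost after a switch is bounded, by Step 1 of Appendix \ref{app:control}. Since $p>1+\rho$,
\[
V(y,x)\le C\,\E\big[\min(1,y+xQ)^p\big]\le C'(y^p+x^{1+\rho}),
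\]
which proves (\ref{corner}).

\paragraph{The limit.}
By (\ref{barrier}), the function $x^{-\rho}V_x(0,x)e^{-Kx^\kappa/\kappa}$ is nonincreasing for small $x$. So $x^{-\rho}V_x(0,x)$ has a limit $\ell>0$ as $x\downarrow0$, and $\ell<\infty$ by (\ref{corner}).

Let $V^\lambda(y,x)=\lambda^{-1-\rho}V(\lambda y,\lambda x)$. These functions solve (\ref{hjb}) with $r(\lambda y)$ in place of $r(y)$. By (\ref{corner}) they are locally bounded as $\lambda\to0$. The interior estimates then make $V^\lambda(0,\cdot)$ relatively compact in $C^2[1/2,2]$. Since $V^\lambda_x(0,x)\to\ell x^\rho$, it follows that $V^\lambda_{xx}(0,1)\to\ell\rho$. Hence $\Gamma(0,\lambda)\to\rho$.

Finally, let $r_0q=b$. For $q'\in(a/\sigma^2,q)$, Theorem \ref{thm:control}(c) shows that $\Gamma$ is at least the corresponding function for the power cost with exponent $1+q'$. At $y=0$ the latter tends to $q'$, by the case already treated. Since $\Gamma\le q$, letting $q'\uparrow q$ completes the proof. \qed

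\end{appendices}

\end{document}
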